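# Near-Optimal Private Synthesis of Clean Claims from Crowds with Hidden User Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced claims are sensitive, and many come from unreliable users. An ideal release would protect all the claims of every user and would be indistinguishable from fresh data provided by reliable users alone. We determine how close an $(\epsilon,\delta)$-differentially private release can come to this ideal, in total variation distance over the entire release. We assume a fixed number of hidden, well-separated user types, the most common of which is reliable. Reliable claims have unknown Hölder densities bounded away from zero, and other claims have unknown bounded densities. Three objects are observed by everyone. The rest of the public observation pattern is arbitrary. For $\epsilon\le1$ and inverse-polynomially small $\delta$, the optimal squared error is given by an explicit weight-allocation program, up to polylogarithmic factors in the error and the release sizes. The lower bound holds even when all users are known to be reliable, so hidden unreliability costs only such factors.

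## 1 Introduction

Hospitals, platforms and agencies collect claims about many objects from crowds of users, and would like to share them with analyzers. Two obstacles stand in the way. The claims expose their authors, and they conflict because some authors are careless or deceptive.

[Huai *et al.*, 2019] proposed to remove both obstacles at once. Their method, PrisCrowd, learns user weights, samples candidates from a weighted kernel density estimate, and filters them with a test adapted from [Bindschaedler *et al.*, 2017]. Their accuracy theorem compares the unfiltered candidates with the weighted estimate. Their privacy theorem takes the weights as fixed inputs and concerns one claim on one object. This leaves open the question behind their work: can an unreliable crowd be turned privately into data as good as real data from reliable users, and how much such data can be produced?

We answer this question, up to polylogarithmic factors, in a nonparametric model with hidden types (Assumption 1). We require the joint law of *all* released claims to be close to that of independent reliable claims. Every test, confidence interval or learning algorithm then behaves on the release nearly as it would on clean data. Under this model, our contributions are as follows.

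- We give a user-level private method whose squared error is bounded by an explicit program over user–object weights (Theorems 1 and 2). Its privacy guarantee holds on all inputs and includes the learning of reliability.
- We show that the same program bounds the error of every private method from below, on every observation pattern, even when all users are reliable (Theorem 3).
- We show that sampling independently from a fitted distribution, as PrisCrowd does, can be polynomially worse (Proposition 1).

The main difficulty is that a user with few claims cannot be classified with confidence, while even a small residue of unreliable claims is visible in a large release. We cancel this residue with signed weights, and then turn the signed data into samples by a private test.

## 2 Problem Setting

A trusted collector holds the claims of $M$ users on $N\ge3$ objects. Object $i$ is observed by the users in $\mathcal U_i$, and user $s$ observes the objects in $\mathcal E_s$. These sets are public. Objects $1,2,3$ are observed by everyone, like qualification questions, but no correct answers to them are known. Each claim $x_{i,s}$ lies in $[0,1]^d$.

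Each user independently has a hidden type $z\in\{1,\dots,T\}$ with unknown probabilities $\pi_z$. Given the types, all claims are independent, and a type-$z$ claim on object $i$ has unknown density $f_{i,z}$. Type 1 is reliable, and we write $f_i=f_{i,1}$.

Fix a public partition of $[0,1]^d$ into $b$ bins of equal volume. Let $\mathbf e(x)\in\mathbb R^b$ indicate the bin of $x$, let $\phi_{i,z}=\int\mathbf e\,f_{i,z}$, and let $\Phi_i$ be the matrix with columns $\phi_{i,1},\dots,\phi_{i,T}$.

**Assumption 1.**

- (a) $f_i\ge1/A$ and $\|f_i\|_{C^\beta}\le A$ (the Hölder norm), and $f_{i,z}\le A$ for all $z$.
- (b) $\pi_z\ge\sigma$ and $\pi_1\ge\pi_z+\sigma$ for all $z\ne1$.
- (c) The smallest singular values of $\Phi_1,\Phi_2,\Phi_3$ are at least $\sigma$.
- (d) For every user $s$ and $z\neq1$, the average of $\|\phi_{i,z}-\phi_{i,1}\|^2$ over $i\in\mathcal E_s$ is at least $\sigma^2$.

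Unreliable densities need not be smooth, and they may equal the reliable ones on some objects. We fix $d$, $\beta>0$, $A\ge b\ge T\ge2$, and $\sigma>0$ sufficiently small in terms of $A,b$. Positive constants $c,C$ depend only on these parameters. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and

$$p=2\beta/d,\qquad L=\log(3MN/\delta).$$

**Problem formulation.** Given sizes $m=(m_i)$ with $1\le m_i\le|\mathcal U_i|$, a mechanism releases $m_i$ claims for each object $i$. Its error is

$$\Delta=\sup\ \mathrm{TV}\Big(\text{law of the release},\ \bigotimes_{i=1}^N f_i^{\otimes m_i}\Big).$$

The supremum is over Assumption 1, and the law includes the randomness of the data. Let $\Delta^*(m)$ be the infimum of $\Delta$ over private mechanisms. Let $\Delta^\circ(m)$ be the same quantity for an *honest crowd*, in which all users are reliable and only (a) is imposed.

## 3 Preliminary

**Definition 1** ([Dwork *et al.*, 2006; Dwork and Roth, 2014]). A mechanism $\mathcal A$ is user-level $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(X)\in S)\le e^\epsilon\Pr(\mathcal A(X')\in S)+\delta$ for all events $S$ and all $X,X'$ that differ only in the claims of one user.

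**Projection kernel.** For a $d$-th power $K$, divide $[0,1]^d$ into $K$ equal cubes, called *cells*. Let $P(x,y)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each cell. It vanishes unless $x,y$ share a cell, and $|P|\le CK$. Hence $\|Pu\|_\infty\le C\|u\|_\infty$, and Taylor's theorem gives $\|Pf_i-f_i\|_\infty\le CK^{-\beta/d}$.

We use three standard results.

- *Bernstein's inequality.* Consider a sum of independent terms, or a sum over a Poisson process. If the terms are bounded by $a$ and the variance is at most $v$, the sum is within $C(\sqrt{vu}+au)$ of its mean with probability at least $1-2e^{-u}$.
- *Gaussian mechanism* [Dwork and Roth, 2014]. For a vector of $\ell_2$-sensitivity $s_2$, Gaussian noise of standard deviation $4s_2\sqrt L/\epsilon$ gives $(\epsilon/2,\delta/2)$-privacy.
- *Tensor uniqueness* [Kruskal, 1977]. Suppose a three-way tensor is a sum of $T$ rank-one terms whose factors are linearly independent in each mode. Then every decomposition into $T$ rank-one terms consists of the same terms.

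## 4 Methodology

### 4.1 Overview

The collector first solves a public program. The variable $c_{i,s}\ge0$ is the share of user $s$ in object $i$, and $t_i>0$ is the volume at which object $i$ is resolved:

$$V(\kappa)=\min_{c,t}\ \sum_{i}m_i\,t_i^{\,p}\quad\text{s.t.}\quad \sum_{s\in\mathcal U_i}c_{i,s}=1,\quad c_{i,s}\le\frac{\kappa}{m_i},\quad c_{i,s}\le\epsilon t_i,\quad \sum_{i\in\mathcal E_s}\frac{m_ic_{i,s}^2}{t_i}\le\epsilon^2.\tag{1}$$

The second constraint limits how much output one user supports. The third asks for about $1/\epsilon$ users in each resolved region. The fourth divides each user's privacy budget among her objects. The program is convex when $\beta\ge d/2$, and we set $V=\infty$ if it is infeasible.

The method then has two phases. The first represents each object by *records* $(x,w)$, each a claim with a signed weight. The second uses these records to test random candidates.

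We choose, in this order, a large $C_1$, a large $C_2$, a small $c_3$ and a large $C_4$, and put

$$\eta=e^{-C_1L},\qquad \ell=\lceil C_2L\rceil,\qquad\kappa=L^{-C_4}.$$

Let $(c,t)$ solve (1). If (1) is infeasible or some $t_i>\kappa$, the method outputs uniform points. Below we assume that neither happens.

### 4.2 Signed Weight-based Data Representation

**• User Allocation.** Call a user *heavy* if $|\mathcal E_s|>\ell$, and *light* otherwise.

**Lemma 1.** There are nonempty data-independent sets $S_i\subseteq\mathcal U_i$, each entirely heavy or entirely light, such that every light user belongs to at most one set and $1/|S_i|\le CL^2c_{i,s}$ for all $s\in S_i$.

**• Weights for Light Users.** For $o\in\{1,2,3\}$, let $w_o$ be the first row of $\pi_1^{-1}(\Phi_o^\top\Phi_o)^{-1}\Phi_o^\top$. Then

$$\pi_z\langle w_o,\phi_{o,z}\rangle=\mathbf 1\{z=1\}.\tag{2}$$

Weighting user $s$ by $\langle w_o,\mathbf e(x_{o,s})\rangle$ therefore cancels every unreliable type in expectation. The vector $w_o$ is unknown, and a shared estimate would put the same error into all records. Instead, each record gets its own estimate with negligible bias.

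**Lemma 2.** For $o\in\{1,2,3\}$, there is a function $\hat w_o$ of the claims of $\ell(\ell+1)$ users on objects $1,2,3$ such that $\|\hat w_o\|_\infty\le C$ on all inputs, and $\|\mathbb E\hat w_o-w_o\|_\infty\le\eta$ under Assumption 1.

If $S_i$ is light, fix $o\in\{1,2,3\}\setminus\{i\}$ and split $S_i$ into groups of $\ell(\ell+1)+1$ users, discarding leftovers. In each group, all users but the last compute $\hat w_o$. The last user $s$ supplies the record $(x_{i,s},\langle\hat w_o,\mathbf e(x_{o,s})\rangle)$.

**• Weights for Heavy Users.** A heavy user may serve many objects, and a signed weight would make their releases dependent. We classify her instead.

Write $\vartheta=(\pi,\Phi_1,\Phi_2,\Phi_3)$, and let $\Theta$ be the compact set of parameters satisfying (b) and (c). The joint bin distribution of objects $1,2,3$ is

$$\mu(\vartheta)=\sum_z\pi_z\,\phi_{1,z}\otimes\phi_{2,z}\otimes\phi_{3,z}.$$

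For each $i$, tabulate the joint relative frequencies over $S_i$ of the bins of objects $1,2,3,i$. Apply the Gaussian mechanism to all these tables together.

Let $\hat\vartheta\in\Theta$ minimize the distance from $\mu(\hat\vartheta)$ to the $(1,2,3)$-marginal of the first noisy table. For a common object $o\ne i$, the $(o,i)$-marginal of table $i$ estimates $\Phi_o\,\mathrm{diag}(\pi)\,\Phi_i^\top$. Multiplying it by the pseudoinverse of $\hat\Phi_o\,\mathrm{diag}(\hat\pi)$ gives estimates $\hat\phi_{i,z}$. A heavy user is declared reliable if $z=1$ minimizes

$$\frac1{|\mathcal E_s|}\sum_{i\in\mathcal E_s}\|\mathbf e(x_{i,s})-\hat\phi_{i,z}\|^2.\tag{3}$$

If $S_i$ is heavy, its records are $(x_{i,s},1)$ for the first $\lfloor\sigma|S_i|/2\rfloor$ users declared reliable. Any shortfall is padded with a fixed dummy record.

### 4.3 Panel Test-based Synthetics Release

Let $n_i$ be the number of records of object $i$, and let $K_i$ be the largest $d$-th power not exceeding $c_3/(t_iL^{12})$. Since $t_i\le\kappa$, $K_i$ exceeds any required constant. Lemma 1 gives $1/n_i\le CL^4c_{i,s}$ for $s\in S_i$, so (1) implies

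$$n_i\ge32A\ell^2(K_i+m_i),\qquad\frac{K_i}{n_i}\le\frac{Cc_3\epsilon}{L^8},\qquad\sum_{i:\,s\in S_i}\frac{m_iK_i}{n_i^2}\le\frac{Cc_3\epsilon^2}{L^4},\tag{4}$$

with $C$ independent of $c_3$. We run Algorithm 1 independently for each object.

**Algorithm 1** Panel test-based release for one object

**Input:** $n$ records, $m$ and $K$. Set $B=\ell K$, $G=\lfloor n/(4B)\rfloor$ and $\lambda=\ell m$.

1. Shuffle the records and cut off $2G$ disjoint *panels* of independent $\mathrm{Poisson}(B)$ sizes. For each cell $Q$, draw $G_Q\sim\mathrm{Poisson}(G)$. Abort if the records run out or some $G_Q>2G$.
2. For panel $k$, let $\hat f_k(y)=B^{-1}\sum_{(x,w)\text{ in panel }k}wP(x,y)$. Let $r_k(y)$ be $\hat f_k(y)-1/(2A)$ clipped to $[0,2A]$.
3. For each $Q$ and each $k\le G_Q$, draw a uniform candidate $y\in Q$ and accept it with probability $\lambda r_k(y)/(GK)$.
4. Add *decoys* from a Poisson process on $[0,1]^d$ of intensity $\nu=\lambda/(2A)$.
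5. Release $m$ of the accepted points and decoys, drawn without replacement. Abort if there are too few.

An aborted run outputs uniform points. By (4), $G\ge\ell$, $GB\ge n/8$, and all acceptance probabilities are at most $1/2$. A panel judges at most one candidate per cell, which keeps its estimation error from correlating the outputs.

### 4.4 Theoretical Analysis

**Consistency Analysis.**

**Theorem 1.** Under Assumption 1, the error of the method satisfies $\Delta^2\le L^C\,V(L^{-C_4})$.

**Privacy Analysis.**

**Theorem 2.** The whole method is user-level $(\epsilon,\delta)$-differentially private, with no assumption on how the claims are generated.

**Optimality Analysis.**

**Theorem 3.** There are constants $c>0$ and $C_0\ge1$ such that, if $\delta\le c\epsilon/(M+N)$, then for every observation pattern and all sizes $1\le m_i\le|\mathcal U_i|$,

$$\Delta^*(m)^2\ \ge\ \Delta^\circ(m)^2\ \ge\ c\min\{1,V(C_0)\}.$$

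**Corollary 1.** Let $k=\lceil C_0L^{C_4}\rceil$. If $\delta\le c\epsilon/(M+N)$ and $km_i\le|\mathcal U_i|$ for all $i$, then

$$\Delta^\circ(m)\le\Delta^*(m)\le L^C\Delta^\circ(km).$$

*Proof.* A feasible point of (1) for sizes $km$ and parameter $C_0$ is feasible for sizes $m$ and parameter $L^{-C_4}$, with a smaller objective. Now apply Theorems 1–3 and $\Delta^*\le1$. □

## 5 Case Studies

**Regular crowds.** Let $N\ge4$. Suppose each object $i\ge4$ has $n$ users, each user observes $D\ge1$ of these objects, and all $m_i$ equal $m$. For every $\kappa\ge m/n$,

$$V(\kappa)\asymp Nm\,t^p,\qquad t=\max\Big\{\frac1{n\epsilon},\frac{Dm}{(n\epsilon)^2}\Big\}.\tag{5}$$

Indeed, uniform shares with $t_i=4t$ are feasible. Conversely, any feasible point has $t_i\ge1/(n\epsilon)$ and $\sum_sc_{i,s}^2\ge1/n$ for $i\ge4$. Summing the last constraint of (1) over users shows that $1/t_i$ averages at most $(n\epsilon)^2/(Dm)$ over these objects. Convexity of $u\mapsto u^{-p}$ finishes the proof.

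**Sparse crowds.** Fix $D$, $\epsilon$ and $\beta>d/2$. Let $n\to\infty$ with $N\le n^{p-1}$ and $\delta$ inverse polynomial in $n$. By (5), we can release $n/\mathrm{polylog}(n)$ clean claims per object with vanishing joint error. This holds even when all type densities are bounded below, in which case no user's type can be determined with confidence.

**Dense crowds.** Suppose everyone observes everything, and let $\delta$ be as in Theorem 3. At small constant error, the largest total release $Nm$ is, up to powers of $L$,

$$\min\big\{NM,\ (M\epsilon)^{2\beta/d},\ (M\epsilon)^{4\beta/(2\beta+d)}\big\},$$

provided this quantity is at least $NL^C$.

**Comparison with fitted models.** Given its input, PrisCrowd releases independent draws from one distribution per object. No method of this form reaches the nearly linear size obtained for sparse crowds.

**Proposition 1.** Suppose a mechanism, private or not, draws the claims of object $i$ independently from a distribution computed from the data. If its error is at most $1/10$, then $m_i\le C|\mathcal U_i|^{1-d/(4\beta+2d)}$.

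## 6 Related Work

Private sampling was introduced by [Raskhodnikova *et al.*, 2021]. [Cheu and Nayak, 2024] studied joint accuracy of many outputs for finite and Gaussian distributions. The closest optimality result is that of [Zare Moayedi *et al.*, 2026], who settle the Gaussian case up to logarithms and derive a tracing lower bound from joint accuracy. [Afzali *et al.*, 2026] give a private sampler for every learnable class. It calls a learner at accuracy of order $1/m$, which for one Hölder density takes order $m^{2+d/\beta}$ inputs. These samplers reproduce the distribution of their input. Ours reproduces a hidden component of it, for many objects with overlapping users.

Private estimation of smooth densities is studied by [Wasserman and Zhou, 2010; Lalanne *et al.*, 2023]. [Krichene *et al.*, 2023] allocate user budgets among tasks through a quadratic constraint like the last one in (1), and prove upper bounds for multi-task learning.

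Several of our tools come from earlier work. The type model follows [Dawid and Skene, 1979], and identification from three views follows [Kruskal, 1977; Allman *et al.*, 2009]. Signed weights correct label noise in [Natarajan *et al.*, 2013]. Unbiased evaluation of analytic functions, and accepting with an unbiasedly estimated probability, come from work on Bernoulli factories [Nacu and Peres, 2005; Łatuszyński *et al.*, 2011]. The decoys act as a privacy blanket [Balle *et al.*, 2019]. Our lower bound builds on fingerprinting and score attacks [Dwork *et al.*, 2015; Cai *et al.*, 2023].

## 7 Conclusions

Under Assumption 1 and for small $\delta$, one program determines, up to polylogarithmic factors, how much clean data can be released privately from a given crowd. The logarithmic factors and constants are large, and we make no claim about practical performance. It remains open to remove condition (d), to protect the observation pattern itself, and to allow densities that vanish.

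## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For object $i$, the shares below $1/(2M)$ total at most $1/2$. Divide the other users into $O(L)$ classes, by the dyadic range of their share and by whether they are heavy. Some class $S_i^0$ has total share at least $c/L$. Thus, for every $s\in S_i^0$,

$$|S_i^0|\ge \frac{c}{Lc_{i,s}}\ge \frac{c}{L\kappa}.$$

Keep heavy classes unchanged. Let each light user pick one of her at most $\ell$ objects uniformly, and keep her in $S_i^0$ only if she picks $i$. By Chernoff's bound and a union bound, with positive probability every light class retains at least a $1/(2\ell)$ fraction of its users. Fix such an outcome. □

*Proof of Lemma 2.* **Identifiability.** By tensor uniqueness and (b), $\mu(\vartheta)$ determines $\vartheta\in\Theta$ up to relabelling types $2,\dots,T$. Compactness then gives:

($*$) For every $\rho>0$ there is $\rho'>0$ such that any $\vartheta,\vartheta_0\in\Theta$ with $\|\mu(\vartheta)-\mu(\vartheta_0)\|\le\rho'$ are within $\rho$ after such a relabelling.

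Relabelling does not change $w_o$.

Regard $\mu$ as a polynomial on the affine space where $\pi$ and all columns sum to one. Its differential is injective at every point of $\Theta$. To see this, suppose it vanishes in a direction $\dot\vartheta$. Contract the first two modes with the $z$-th rows of the pseudoinverses of $\Phi_1$ and $\Phi_2$. The result is $\pi_z\dot\phi_{3,z}$ plus a multiple of $\phi_{3,z}$. Since the entries of $\dot\phi_{3,z}$ sum to zero, $\dot\phi_{3,z}=0$. The other modes are symmetric, and then $\dot\pi=0$.

**A local inverse.** For $\vartheta_0\in\Theta$, let $J$ be the pseudoinverse of this differential. It is uniformly bounded by compactness. The polynomial map

$$\Gamma(\xi)=J\big(\mu(\vartheta_0+\xi)-\mu(\vartheta_0)\big)$$

has uniformly bounded coefficients, with $\Gamma(0)=0$ and $d\Gamma(0)=I$. So there is a constant $\rho_1$ such that, on the complex ball $\|\xi\|\le2\rho_1$, we have $\|d\Gamma-I\|\le1/2$ and the rational function $w_o(\vartheta_0+\xi)$ is holomorphic and uniformly bounded. By contraction, $\Gamma$ is injective there and has a holomorphic inverse on the ball of radius $\rho_1$. Hence

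$$H(v)=w_o\big(\vartheta_0+\Gamma^{-1}(Jv)\big)$$

is holomorphic and bounded by $C$ on a ball of constant radius $\rho_2$, and it is real on real vectors. By ($*$), there is a constant $\rho_3\le\rho_2/(4e)$ such that, for $\vartheta\in\Theta$,

$$\|\mu(\vartheta)-\mu(\vartheta_0)\|\le\rho_3\quad\Longrightarrow\quad H\big(\mu(\vartheta)-\mu(\vartheta_0)\big)=w_o(\vartheta).\tag{6}$$

Write $H(v)=\sum_kH_k(v,\dots,v)$ with $H_k$ symmetric and $k$-linear. Cauchy's estimate and polarization give $\|H_k\|\le C(e/\rho_2)^k$.

**The estimator.** Split the users into $\ell+1$ blocks of size $\ell$, with empirical bin distributions $\hat\mu_0,\dots,\hat\mu_\ell$. Choose $\vartheta_0\in\Theta$ to minimize $\|\mu(\vartheta_0)-\hat\mu_0\|$. For $k\ge1$, let $v_k=\hat\mu_k-\mu(\vartheta_0)$, replaced by zero if its norm exceeds $2\rho_3$. Define

$$\hat w_o=\sum_{k=0}^{\ell}H_k(v_1,\dots,v_k).$$

The $k$-th term has norm at most $C2^{-k}$, which proves boundedness.

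Each $\hat\mu_k$ is within $\rho_3/2$ of $\mu(\vartheta)$ except with probability $Ce^{-c\ell}$. Condition on a block 0 with this property, so that (6) applies. The $v_k$ are then independent, and their common mean $\bar v$ is within $Ce^{-c\ell}$ of $\mu(\vartheta)-\mu(\vartheta_0)$. By multilinearity, the conditional mean of $\hat w_o$ is $H(\bar v)+O(2^{-\ell})$. Since $H$ is $C$-Lipschitz on the ball of radius $\rho_2/2$, the total bias is at most $Ce^{-c\ell}\le\eta$. □

## B Proof of Theorem 1

**Lemma 3.** Let $f$ satisfy Assumption 1(a). Suppose the records are i.i.d., $|w|\le C$, and $x$ has density at most $A$. Suppose also that the signed measure $\mathbb E[w\,\mathbf 1\{x\in\cdot\}]$ has a density $\tilde f$ with $\|\tilde f-f\|_\infty\le A\eta$. Then the output of Algorithm 1 is within $C\eta$ in total variation of $\bar f^{\otimes m}$, for a density $\bar f$ with $\mathrm{KL}(\bar f\|f)\le C(K^{-p}+\eta^2)$.

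*Proof.* Step 1 aborts with probability at most $e^{-cn}+Ke^{-cG}\le\eta$. At this cost, we may assume an unlimited supply of records and panels.

Each panel is then a Poisson process, so its restrictions to different cells are independent. Its verdict in $Q$ uses only its restriction to $Q$. Consequently, the trials $(Q,k)$ are independent, and each yields at most one point, with subprobability density $(\lambda/G)\,\mathbb E r_1(y)$ on $Q$. Each cell has an independent $\mathrm{Poisson}(G)$ number of trials. The accepted points and decoys therefore form *exactly* a Poisson process of intensity $\lambda f^\flat$, where

$$f^\flat=\mathbb Er_1+1/(2A).$$

We have $\mathbb E\hat f_1=P\tilde f$ and

$$\|P\tilde f-f\|_\infty\le C(K^{-\beta/d}+\eta)\le1/(4A).$$

For fixed $y$, the terms of $\hat f_1(y)$ and its variance are both at most $CK/B=C/\ell$. By Bernstein's inequality, $\hat f_1(y)$ is within $1/(4A)$ of its mean except with probability $\eta^2$. On that event no clipping occurs. Cauchy–Schwarz and $\mathbb E\hat f_1(y)^2\le C$ now give

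$$\|f^\flat-f\|_\infty\le C(K^{-\beta/d}+\eta).$$

The same bound holds for $\bar f=f^\flat/\int f^\flat$. The KL bound follows from $\mathrm{KL}\le\chi^2$ and $f\ge1/A$.

Finally, there are at least $m$ decoys except with probability $\eta$. Given their number, the points of the process are i.i.d. from $\bar f$. □

*Proof of Theorem 1.* If (1) is infeasible or some $t_i>\kappa$, then $V(\kappa)\ge\kappa^p$ and the claim is trivial.

Otherwise, Lemma 1, the last constraint of (1) and $t_i\le\kappa$ bound the squared sensitivity of the tables by

$$\max_s\sum_{i:\,s\in S_i}\frac2{|S_i|^2}\le CL^4\kappa\epsilon^2.$$

Thus, except with probability $\eta$, sampling error and noise change every entry by at most $CL^3\sqrt\kappa$. By ($*$), (b) and (c), a large $C_4$ makes every $\hat\phi_{i,z}$ accurate to any prescribed constant, after one common relabelling of types $2,\dots,T$. In particular, each score (3) is within $\sigma^2/8$ of the score computed with the true vectors, whatever the user's claims are.

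For a heavy user, Hoeffding's inequality puts these true scores within $\sigma^2/8$ of their means given her type, except with probability $\eta$. If her type is $z'$, the mean score of $z$ exceeds that of $z'$ by the average of $\|\phi_{i,z}-\phi_{i,z'}\|^2$. By (d), she is declared reliable exactly when she is reliable. At a cost of $(M+1)\eta$, we may therefore analyze the run that uses the true types of the heavy users and ignores the tables.

In this run, each heavy $S_i$ has enough reliable users except with probability $\eta$. Condition on heavy types for which this holds for all $i$. The records of each heavy set are then i.i.d. from $f_i$, and they are independent across objects. The light sets are disjoint, so their records are independent of each other and of the heavy records. For a light set,

$$\tilde f=\sum_z\pi_z\langle\mathbb E\hat w_o,\phi_{o,z}\rangle f_{i,z},$$

which is within $A\eta$ of $f_i$ by (2) and Lemma 2. Lemma 3, additivity of KL and Pinsker's inequality give

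$$\Delta\le C(M+N)\eta+C\Big(\sum_im_i(K_i^{-p}+\eta^2)\Big)^{1/2}.$$

Here $K_i^{-1}\le CL^{12}t_i$. Also $t_i\ge1/M$, so $V(\kappa)\ge M^{-p}$, which absorbs the terms in $\eta$. □

## C Proof of Theorem 2

The noisy tables are $(\epsilon/2,\delta/2)$-private. By composition, it suffices to prove the same for the release when the tables are fixed.

Change the claims of one user $s$. For each $i$ with $s\in S_i$, the multiset of records changes by at most one replacement, and no other multiset changes. Indeed, a light user affects only her group. A heavy user affects only her own classification, and if she enters or leaves a selected list, one other record leaves or enters.

Couple the shuffles so that the lists differ in at most one position. Condition on the shuffles, the panel sizes and the $G_Q$. For each affected object, only one panel changes, and its estimate changes in at most two cells, by at most $CK/B$. So at most two trials change per object.

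For a changed trial in cell $Q$, let $Y$ be the union of its accepted point, if any, and the decoys in $Q$. These sets are independent of each other and of all remaining points, whose law is unchanged. The release is a post-processing of all these points, so it suffices to compare the laws of the sets $Y$.

**One trial.** Let $q,q'$ be the two subprobability densities of the accepted point. Each has mass at most $1/2$, and

$$|q-q'|\le\frac{\lambda}{G}\cdot\frac{CK}{B}\le \frac{C\lambda K}{n}.$$

Relative to the law of the decoys alone, $Y$ has density

$$\Lambda_q=1-\int_Qq+\sum_{y\in Y}\frac{q(y)}\nu\ \ge\ \frac12.$$

Put $h=(q'-q)/\nu$, so $|h|\le CK/n$. Then $\Lambda_{q'}-\Lambda_q=\sum_{y\in Y}h(y)-\nu\int_Qh$. Under the decoy law this difference has mean zero and variance

$$v=\nu\int_Qh^2\le CLmK/n^2.$$

Under the law with $q$, the ratio $R=\Lambda_{q'}/\Lambda_q$ therefore satisfies $\mathbb ER=1$ and $\mathbb E(R-1)^2\le2v$. Under that law, $Y$ consists of the decoys and at most one more point. Bernstein's inequality and (4) show that, except with probability $\eta$,

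$$|R-1|\le C(\sqrt{vL}+LK/n)\le r:=C\sqrt{c_3}\,\epsilon/L.$$

**All trials.** Index the at most $2N$ changed trials by $j$. By (4), $\bar v=\sum_jv_j\le Cc_3\epsilon^2/L^3$. For small $c_3$ we have $r\le1/2$. Except with probability $2N\eta$, the privacy loss $-\sum_j\log R_j$ is at most $\sum_jX_j$, where

$$X_j=\big((1-R_j)+(1-R_j)^2\big)\mathbf 1\{|R_j-1|\le r\}.$$

These variables are independent, with $|X_j|\le2r$ and $\mathbb EX_j^2\le8v_j$. Cauchy–Schwarz gives $\mathbb EX_j\le\sqrt{2v_j\eta}+2v_j\le\eta+3v_j$. So, except with probability $e^{-L}$,

$$\sum_jX_j\le2N\eta+3\bar v+C\sqrt{\bar vL}+CrL\le\epsilon/2.$$

The last step uses a small $c_3$ and $\epsilon\ge1/M$, which follows from $c_{i,s}\le\epsilon t_i\le\epsilon$. The loss thus exceeds $\epsilon/2$ with probability at most $2N\eta+e^{-L}\le\delta/2$. This implies $(\epsilon/2,\delta/2)$-privacy. □

## D Proof of Theorem 3

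**Reduction to an honest crowd.** Given honest data, keep each user with probability $2/3$. Otherwise give her a uniform type $z\in\{2,\dots,T\}$ and replace her claims by independent uniform points of bin $z$. Only the reliable type gives mass to bin 1, and this mass is at least $1/(Ab)$. The other columns of $\Phi_i$ are distinct coordinate vectors. So the result satisfies Assumption 1 for small $\sigma$. This preprocessing preserves privacy, which proves $\Delta^*\ge\Delta^\circ$.

Now fix a private mechanism with error $\Delta$ on honest crowds. We will measure each user's influence on each object and turn these influences into a feasible point of (1).

**The prior.** Let $(c^*,t)$ attain $V=V(C_0)$. We choose $C_0$, a large $R$, and a small $\omega_0$ below, in this order. Put

$$K_i=\lceil(R/t_i)^{1/d}\rceil^d,\qquad\omega=\frac{\omega_0}{\sqrt{\max\{1,V\}}},\qquad a_i=\omega t_i^{\beta/d},\qquad\tau_i=a_i\sqrt{m_i}.$$

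Then $\sum_i\tau_i^2\le\omega_0^2$ and $a_i\le\omega_0\min\{1,t_i^{\beta/d}\}$. Also $K_i\le2^dR\max\{1,1/t_i\}\le2^dRM$.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $|\psi|\le1$. Let $\Psi_i=(\psi_{ij})_{j\le K_i}$ list its copies on the $K_i$ cells, rescaled in width only. Draw all $\theta_{ij}$ independently and uniformly from $[-1,1]$, and set

$$f_i=1+a_i\langle\theta_i,\Psi_i\rangle.$$

Since $a_i\le\omega_0(2^dR/K_i)^{\beta/d}$, a small $\omega_0$ ensures (a) and $1/2\le f_i\le3/2$.

Let $\zeta_i=\Psi_i/f_i$, so that $\partial_{\theta_{ij}}\log f_i=a_i\zeta_{ij}$. The coordinates of $\zeta_i$ have disjoint supports, and under $f_i$,

$$\mathbb E\zeta_{ij}=0,\qquad\mathbb E|\zeta_{ij}|\le1/K_i,\qquad\mathbb E\zeta_{ij}^2\le2/K_i,\qquad\|\zeta_i\|\le2.\tag{7}$$

**A bounded statistic.** For a release $(y_{i,k})$, define

$$v_i=m_i^{-1/2}\sum_k\Psi_i(y_{i,k}),\qquad u_i=\frac{v_i}{\|v_i\|},\qquad\bar u_{ij}=\tfrac12(1-\theta_{ij}^2)u_{ij},$$

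with $u_i=0$ if $v_i=0$. At most $m_i$ coordinates are nonzero, so $\|\bar u_i\|\le1/2$ and $\|\bar u_i\|_1\le\sqrt{m_i}/2$.

Fix $\alpha\in\mathbb R_{\ge0}^N$ with $\|\alpha\|\le1$, and let $g(z)=(1+z^2)^{-1/2}$. Put

$$Z=\sum_i\alpha_i\langle\theta_i,u_i\rangle,\qquad F=Zg(Z)-g'(Z)\sum_i\alpha_i^2\langle\bar u_i,u_i\rangle.$$

Then $|F|\le2$. For uniform $\theta\in[-1,1]$, integration by parts gives $\mathbb E[\theta h(\theta)]=\mathbb E[\frac12(1-\theta^2)h'(\theta)]$. Apply this in $\theta_{ij}$ to the smooth function $\mathbb E[u_{ij}g(Z)\mid\theta]$, differentiating both $Z$ and the input density. Multiplying by $\alpha_i$ and summing yields

$$\mathbb EF=\sum_i\alpha_ia_i\sum_{s\in\mathcal U_i}I_{i,s},\qquad I_{i,s}=\mathbb E\big[g(Z)\langle\bar u_i,\zeta_i(x_{i,s})\rangle\big].\tag{8}$$

Let $\gamma_{i,s}=\max\{I_{i,s},0\}/\sqrt{m_i}$.

**Lemma 4.** There is $c_1\in(0,1]$, depending only on $\psi$, such that for small $\omega_0$,

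$$\sum_i\alpha_i\tau_i\Big(c_1-\sum_s\gamma_{i,s}\Big)\le4\Delta.$$

*Proof.* Let $\mathbb E_*$ refer to the ideal release, which consists of real samples from the $f_i$. Identity (8), applied to the mechanism that copies $m_i$ inputs per object, gives

$$\mathbb E_*F=\sum_i\alpha_i\tau_i\,\mathbb E_*[g(Z)\langle\bar u_i,\tilde v_i\rangle],\qquad\tilde v_i=m_i^{-1/2}\sum_k\zeta_i(y_{i,k}).$$

Since $|1/f_i-1|\le2a_i$, we have $\|\tilde v_i-v_i\|\le2\tau_i\le2\omega_0$.

Put $W=g(Z)\langle\bar u_i,v_i\rangle\ge0$ and $X=\sum_j\frac12(1-\theta_{ij}^2)v_{ij}^2$. Then $X=W\|v_i\|/g(Z)$ and $X\le\|v_i\|^2$. Hence $X\le W^{2/5}g(Z)^{-2/5}\|v_i\|^{8/5}$, and Hölder's inequality gives

$$\mathbb E_*X\le(\mathbb E_*W)^{2/5}\,(1+\mathbb E_*Z^2)^{1/5}\,(\mathbb E_*\|v_i\|^4)^{2/5}.$$

We bound the three other quantities.

- Since $\mathbb E_*[v_{ij}^2\mid\theta]\ge\int\psi_{ij}^2f_i\ge\|\psi\|_2^2/(2K_i)$, we have $\mathbb E_*X\ge\|\psi\|_2^2/6$.
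- Given $\theta$, $v_i$ is a normalized sum of independent vectors of norm at most one, and its mean has norm at most $\tau_i\le1$. So $\mathbb E_*\|v_i\|^4$ is bounded by an absolute constant.
- If the release were uniform and independent of $\theta$, the fourth moment of $Z$ would be at most 3. The density of the ideal law relative to this law has second moment at most $\exp(\sum_i\tau_i^2)\le e$. Cauchy–Schwarz gives $\mathbb E_*Z^2\le3$.

Thus $\mathbb E_*W\ge2c_1$ for a suitable $c_1$. For $\omega_0\le c_1$, it follows that $\mathbb E_*F\ge c_1\sum_i\alpha_i\tau_i$. Finally, $|\mathbb EF-\mathbb E_*F|\le4\Delta$, and (8) completes the proof. □

**Lemma 5.** If $\delta\le c\epsilon/(M+N)$ with $c$ small in terms of $R$, then

$$\gamma_{i,s}\le\frac{2\epsilon}{K_i},\qquad\sum_{i\in\mathcal E_s}m_iK_i\gamma_{i,s}^2\le4\epsilon^2,\qquad\sum_{s\in\mathcal U_i}\gamma_{i,s}^2\le\frac1{m_i}.\tag{9}$$

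*Proof.* Let $X$ be a bounded function of $\theta$, the claims of user $s$, and the release. Let $X'$ be the same function, with the release computed after her input is replaced by fixed values. Applying privacy to the positive and negative parts gives

$$\mathbb EX\le\mathbb EX'+2\epsilon\,\mathbb E|X'|+2\delta\sup|X|.$$

Given $\theta$, the modified release is independent of her claims.

First take $X=g(Z)\langle\bar u_i,\zeta_i(x_{i,s})\rangle$. By (7), $\mathbb EX'=0$, $\mathbb E|X'|\le\sqrt{m_i}/(2K_i)$ and $|X|\le1$. Since $\delta\le\epsilon/(2K_i)$, the first inequality follows.

Next take $X=g(Z)\sum_{i\in\mathcal E_s}\alpha'_i\sqrt{K_i}\langle\bar u_i,\zeta_i(x_{i,s})\rangle$ for a unit vector $\alpha'$. Her claims are independent given $\theta$, so $\mathbb EX'=0$ and $\mathbb EX'^2\le1/2$. Also $|X|\le\sqrt{2^dRMN}$. Hence $\sum_i\alpha_i'\sqrt{K_i}\,I_{i,s}\le2\epsilon$. Maximizing over $\alpha'$ gives the second inequality.

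For fixed $i,j$, the variables $\zeta_{ij}(x_{i,s})$ are orthogonal as $s$ varies. Cauchy–Schwarz and Bessel's inequality give

$$\sum_sI_{i,s}^2\le K_i\sum_j\sum_s\big(\mathbb E[g(Z)\bar u_{ij}\zeta_{ij}(x_{i,s})]\big)^2\le2\,\mathbb E\|\bar u_i\|^2\le1,$$

which is the third inequality. □

**Improving the optimal solution.** The nonnegative arrays satisfying (9) form a compact convex set. For every $\alpha$, this set contains an array satisfying Lemma 4. The expression in that lemma is affine in each of $\alpha$ and $\gamma$, so the minimax theorem gives one array $\gamma$ that works for all $\alpha$. Maximizing over $\alpha$,

$$\sum_i\tau_i^2\Big(c_1-\sum_s\gamma_{i,s}\Big)_+^2\le16\Delta^2.$$

Call $i$ *bad* if $\sum_s\gamma_{i,s}<c_1/2$, and *good* otherwise. Then $\sum_{\text{bad}}\tau_i^2\le64\Delta^2/c_1^2$. Set $C_0=16/c_1^2$ and define $(c',t')$ as follows.

- For bad $i$, keep the shares $c^*_{i,s}$ and set $t_i'=2t_i$. These objects use at most half of each user's budget in (1).
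- For good $i$, delete the entries $\gamma_{i,s}>4/(c_1m_i)$, which total at most $c_1/4$ by (9). Normalize the rest to obtain shares $c'_{i,s}\le\min\{4\gamma_{i,s}/c_1,\ C_0/m_i\}$. Set $t_i'=8C_0/K_i$. By (9), $c'_{i,s}\le\epsilon t_i'$, and these objects also use at most half of each budget.

So $(c',t')$ is feasible for $V(C_0)$. Good objects have $t_i'\le8C_0t_i/R$, and $m_it_i^p=\tau_i^2/\omega^2$ for all $i$. Therefore

$$V\le\Big(\frac{8C_0}R\Big)^pV+\frac{2^p\cdot64\,\Delta^2}{c_1^2\,\omega^2}.$$

Choose $R$ so that the first coefficient is $1/2$. Then $\Delta^2\ge c\,\omega^2V=c\,\omega_0^2\min\{1,V\}$. □

## E Proof of Proposition 1

By the reduction in Appendix D, we may assume an honest crowd in which all other objects have uniform density. Let $n=|\mathcal U_i|$ and take a $d$-th power $K\asymp n^{d/(2\beta+d)}$. Put $f_i=1+a\langle\theta,\Psi_i\rangle$, with uniform $\theta\in\{\pm1\}^K$ and $a=cK^{-\beta/d}$.

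Flipping one sign changes the data law by at most $Cna^2/K$ in KL, hence by at most $1/2$ in total variation for small $c$. Every estimator therefore misses at least $K/4$ signs on average, and so misses at least $K/8$ signs with probability at least $1/8$.

Split each cell according to the sign of its bump, obtaining $2K$ atoms. Estimate $\theta_j$ by the sign that better matches the fitted mass of the positive atom. Each wrong sign contributes at least $ca/K$ to the $\ell_1$ distance on atoms. Thus the fitted and true atom distributions are at distance at least $ca$ with probability at least $1/8$.

By [Valiant and Valiant, 2017], $O(\sqrt k/\rho^2)$ independent samples distinguish a known distribution on $k$ atoms from all distributions at $\ell_1$ distance at least $\rho$, with both errors at most $1/100$. Suppose $m_i\ge C\sqrt K/a^2$. For some $\theta$, this test rejects the release with probability at least $0.99/8$, and rejects real data with probability at most $0.01$. The error then exceeds $1/10$. Since $\sqrt K/a^2\asymp n^{1-d/(4\beta+2d)}$, the claim follows. □
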